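# A (2+ε)-Approximation by LP Rounding for Capacitated Facility Location with Equal Opening Costs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In the *capacitated facility location problem with hard capacities*, a set $\mathcal F$ of $m$ facilities and a set $\mathcal D$ of $n$ clients lie in a metric space. A facility $i$ can be opened at most once, and can then serve at most $u_i$ clients, where $u_i$ is an integer. Serving client $j$ from $i$ costs the distance $c_{ij}$. The task is to serve every client from an open facility at the least total opening and assignment cost. Throughout this paper, each client has unit demand and *all facilities have the same opening cost* $f$. The capacities are arbitrary.

This case has been attacked both by LP rounding and by local search. Levi, Shmoys, & Swamy [11] rounded the natural LP relaxation within a factor of 5. Aardal, van den Berg, Gijswijt, & Li [1] obtained a guarantee of $4.562+\varepsilon$. Kao [8] obtained 4, which is the best earlier bound on the integrality gap that we know of. Local search has done better: Dabas, Garg, & Gupta [5] reached about $3.732$, and Friggstad & Wu [6] recently reached $3+\varepsilon$, which they show is tight for their framework. These last two guarantees are relative to the integer optimum.

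We give a randomized rounding algorithm that always returns a feasible solution, and whose expected cost is at most $2+\varepsilon$ times the optimum of the natural LP. Its expected running time is polynomial in the input size and $\log(1/\varepsilon)$. A standard example with two facilities shows that no factor below 2 is possible against this LP. Thus we improve the best known approximation guarantee, and also show that *with equal opening costs, the integrality gap of the natural LP is exactly 2*.

Two neighboring problems put this in context. With *soft* capacities a facility may be opened several times. Mahdian, Ye, & Zhang [12] gave a 2-approximation algorithm for that problem, matching the gap of its LP. With hard capacities and *arbitrary* opening costs, the natural LP has unbounded gap. There, the local search methods of Korupolu, Plaxton, & Rajaraman [10] and of Pál, Tardos, & Wexler [13] led to the guarantee of $5+\varepsilon$ due to Bansal, Garg, & Gupta [3]. An, Singh, & Svensson [2] found a stronger relaxation with constant gap, which Kao [8] bounded by about $9.09$. Our theorem does not cover arbitrary opening costs.

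**Our Techniques.** We charge each facility for its load at twice the rate that the LP does. A half-full facility has then paid for itself. A full one has also paid for one more facility, which may be opened anywhere because the opening costs are equal.

The first phase of the algorithm is a random process that concentrates the fractional assignment while preserving its expectation. Facilities that fill up become *hubs* and leave the process. Demand that ends at a lightly loaded facility must pay a surcharge. A potential function argument, carried out facility by facility, shows that the expected surcharge is essentially at most the assignment cost of the LP.

The second phase is deterministic, and turns these charges into a feasible solution without further loss. It first opens facilities greedily. This is not enough, since the dual price of a full facility can fall as soon as a little demand is taken from it, so that a facility which looks profitable may not be. We therefore let each full facility nominate the closed facility that lowers its price the most. The nominees absorb the demand that cannot be passed cheaply through a hub.

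Several ingredients come from earlier work. Spreading the opening cost over the capacity appears in [11, 12]. Routing demand through a center so that only one facility per center is partly used is the single-demand-node argument of [11], developed further in [1]. Kao [8] uses the large facilities as such centers. Our random draws resemble the rounding of Kleinberg & Tardos [9], and Byrka et al. [4] recently used iterative randomized rounding for uncapacitated clustering. Bounding one client's price by averaging over the other clients of a facility follows the dual-fitting analysis of Jain, Mahdian, & Saberi [7]. Lemma 3.1 is a standard lattice argument in the style of Topkis [14].

## 2 A Linear Program

The natural relaxation, as used in [11], has a variable $y_i$ for opening facility $i$ and a variable $x_{ij}$ for assigning client $j$ to it.

$$
\begin{aligned}
\min\quad & f\sum_i y_i+\sum_{i,j}c_{ij}x_{ij} &&&& \text{(P)}\\
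\text{s.t.}\quad & \sum_i x_{ij}\ge 1 && \forall j\\
& \sum_j x_{ij}\le u_iy_i && \forall i\\
& 0\le x_{ij}\le y_i\le 1 && \forall i,j.
\end{aligned}
$$

We assume that (P) is feasible. We also assume $f>0$, since otherwise opening every facility is optimal. Let $(x,y)$ be an optimal solution with $\sum_i x_{ij}=1$ for all $j$, and let $OPT$ be its value. Discard the facilities that serve no demand. For the others, define

$$
s_{ij}=\frac{x_{ij}}{y_i},\qquad k_i=\sum_j s_{ij},\qquad d_i=\frac1{k_i}\sum_j s_{ij}c_{ij},\qquad a_i=\frac f{k_i}.
$$

Then $s_{ij}\le1$ and $k_i\le u_i$. We treat $k_i$ as the capacity of $i$ until the last step of the algorithm. The two parts of $OPT$ are

$$
F^*=f\sum_i y_i=\sum_{i,j}a_ix_{ij},\qquad C^*=\sum_{i,j}c_{ij}x_{ij}=\sum_i y_ik_id_i .
$$

The gap of (P) is at least 2. Place two facilities of capacity $u$ and $u+1$ clients at one point. Every integer solution costs $2f$. The fractional solution $y_1=1$, $y_2=1/u$, $x_{1j}=u/(u+1)$, $x_{2j}=1/(u+1)$ costs $(1+1/u)f$.

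We write $t^+=\max\{t,0\}$, and use $\wedge$ and $\vee$ for coordinatewise minimum and maximum. The *load* of $i$ under an assignment $z$ is $L_i=\sum_j z_{ij}$. A minimum over the empty set is $\infty$.

## 3 Rounding the LP

This section shows how to round $(x,y)$ to an integer solution of expected cost at most $(2+\varepsilon)\,OPT$.

### 3.1 The Transportation Problem with Convex Load Costs

The second phase solves several problems of the following form. Client $j$ has demand $\mu_j\ge0$, and sending one unit of it to facility $i$ costs $e_{ij}\ge0$. A client may also have *outside options*, each of which takes a bounded amount of its demand at a fixed nonnegative unit cost. Facility $i$ incurs a load cost $g_i(L_i)$ that is nondecreasing, convex and piecewise linear, and is infinite beyond the capacity of $i$ if there is one. We wish to serve all demand at minimum cost.

This is a linear program. For a vector $p$ of facility *prices*, let $\pi_j(p)=\min_i(e_{ij}+p_i)$. The dual is

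$$
\max_{p\ge0}\ \sum_j\phi_j(\pi_j(p))-\sum_i\psi_i(p_i). \tag{1}
$$

Here $\psi_i(\xi)=\sup_{L\ge0}(\xi L-g_i(L))$, and $\phi_j(\xi)$ is the least cost of serving $j$ from its outside options together with an unlimited supply at unit cost $\xi$. Both functions are nondecreasing. The slope of $\phi_j$ at $\xi$ is the part of $\mu_j$ left over once the options cheaper than $\xi$ are exhausted.

An optimal assignment $z$ and an optimal price vector $p$ satisfy complementary slackness: $z_{ij}>0$ implies $e_{ij}+p_i=\pi_j(p)$, and $L_i$ attains the supremum in $\psi_i(p_i)$. Without outside options, these conditions also suffice for the optimality of a feasible pair.

**Lemma 3.1.** *If $p'$ is optimal for (1), then for every real vector $p$,*

$$
\sum_j\big[\phi_j(\pi_j(p))-\phi_j(\pi_j(p'))\big]^+\le\sum_i\big[\psi_i(p_i\vee p'_i)-\psi_i(p'_i)\big].
$$

*Proof.* We have $\pi_j(p\vee p')\ge\max\{\pi_j(p),\pi_j(p')\}$. So moving from $p'$ to $p\vee p'\ge0$ raises the first sum in (1) by at least the left side. It raises the second sum by the right side, and it cannot improve the objective. □

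We use this lemma to lower prices. For any two vectors, $\pi_j(p\wedge p')=\min\{\pi_j(p),\pi_j(p')\}$. Hence replacing $p$ by $p\wedge p'$ decreases the first sum in (1) by $\sum_j[\phi_j(\pi_j(p))-\phi_j(\pi_j(p'))]^+$. We call this the *loss*, and call the decrease in the second sum the *saving*. If $p$ is optimal, $p'\ge0$, and the loss is at most the saving, then $p\wedge p'$ is optimal too.

### 3.2 The Algorithm

The two phases communicate through a *plan*. A plan consists of a fractional assignment $z$ of all the clients with $L_i\le k_i$ for every $i$, and a set $B$ of facilities called *hubs*. Given $B$, define the *surcharge*

$$
h_{ij}=\min\Big\{2d_i,\ \big(2\min_{v\in B}c_{vj}-a_i\big)^+\Big\}.
$$

The *value* of the plan is

$$
\Psi=\sum_{i,j}c_{ij}z_{ij}+2f|B|+\sum_{i\notin B}\Big(2a_iL_i+\min\Big\{(f-2a_iL_i)^+,\ \sum_jh_{ij}z_{ij}\Big\}\Big). \tag{2}
$$

Thus a hub pays $2f$. Any other facility pays $2a_i$ per unit of load, and in addition either tops this up to $f$ or pays the surcharge on its load. Step 1 below is the first phase, and builds a random plan. Steps 2–4 are the second phase, and find an integer solution of cost at most $\Psi$.

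Let $0<\varepsilon\le1$ and $\delta=1/\lceil4/\varepsilon\rceil$. Let $\theta=\frac1{28}\min\{1,\ \min_{i:d_i>0}a_i/d_i\}$.

**1. Concentrating the assignment.** We maintain the set $B$, amounts $\bar z_{ij}$ of demand that are *settled* for good, and a number $b_j\in[0,1]$ for each client. Initially $B=\emptyset$, $\bar z=0$ and $b_j=1$, and every client is *active*. The current assignment is

$$
z_{ij}=\bar z_{ij}\quad(i\in B),\qquad z_{ij}=\bar z_{ij}+b_jx_{ij}\quad(i\notin B).
$$

Let $X_j=\sum_{i\notin B}x_{ij}$, so that the unsettled demand of $j$ is $b_jX_j$. There are three operations.

- To *retire* an active client $j$, settle $b_jx_{ij}$ of its demand at each $i\notin B$ and set $b_j=0$. The client is no longer active.
- To *promote* $i\notin B$, settle $b_jx_{ij}$ at $i$ for every $j$ and add $i$ to $B$. Then retire every active client with $X_j\le\frac14$.
- In a *draw of strength* $\lambda\in(0,1]$ by $i\notin B$, for every $j$ we settle $\lambda s_{ij}b_jX_j$ at $i$ and then multiply $b_j$ by $1-\lambda s_{ij}$.

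Only draws change $z$. A draw by $i$ raises no other load, and raises $L_i$ by $\lambda G_i$, where $G_i=\sum_js_{ij}b_j(X_j-x_{ij})\in[0,k_i]$.

While some $b_j$ exceeds $\theta$, we perform the following *round*. For each $i\notin B$, let $\lambda_i$ be the largest multiple of $\delta$ in $[0,1]$ with $L_i+\lambda_iG_i\le k_i$.

- If some $\lambda_i$ is zero, promote one such $i$.
- Otherwise let $\Lambda=\sum_{i\notin B}y_i/\lambda_i$, and choose $i\notin B$ with probability $y_i/(\lambda_i\Lambda)$. Let $i$ make a draw of strength $\lambda_i$. If $\lambda_i<1$, promote $i$.

After the last round, retire all active clients. The plan is the final pair $(z,B)$.

**2. Opening facilities greedily.** Let $H_{ij}=\min_{v\in B}(c_{vj}+c_{vi})$ and

$$
t_{ij}=\min\Big\{c_{ij}+2a_i+2d_i,\ \max\{c_{ij}+2a_i,\ H_{ij}+a_i\}\Big\}.
$$

For a set $S\supseteq B$, let $\mathrm{TP}(S)$ be the problem of Section 3.1 with unit demands, no outside options, and the data below. Let $\mathrm{val}(S)$ be its optimal value.

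| facility | $e_{ij}$ | capacity | $g_i(L)$ | slope of $\psi_i$ on $[0,\infty)$ |
|---|---|---|---|---|
| $i\in B$ | $c_{ij}$ | $k_i$ | $2f$ | $k_i$ |
| $i\in S\setminus B$ | $c_{ij}$ | $k_i$ | $\max\{f,2a_iL\}$ | $k_i/2$ up to $2a_i$, then $k_i$ |
| $i\notin S$ | $t_{ij}$ | $k_i/2$ | $0$ | $k_i/2$ |

Initially $S$ consists of $B$ and all $i\notin B$ for which the first term attains the minimum in (2). While some $o\notin S$ has $\mathrm{val}(S\cup\{o\})\le\mathrm{val}(S)$, add $o$ to $S$. Open the final set $S$. If it contains every facility, go to Step 4.

**3. Serving the demand left outside $S$.** Let $z^\circ$ be optimal for $\mathrm{TP}(S)$. Let $T$ consist of $B$ and all $i\in S$ whose load in $z^\circ$ is $k_i$.

*R1.* For each $o\notin S$, form the problem $\mathrm{TP}_o$ from $\mathrm{TP}(S)$ by giving each client $j$ an outside option of amount $s_{oj}/2$ and unit cost $c_{oj}$. Compute an optimal price vector $p^o$ for it. Choose $\eta>0$ so that

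$$
\sum_js_{oj}\big(\pi_j(p^o)-c_{oj}\big)^++\eta k_o<2f\qquad\text{for all }o\notin S. \tag{3}
$$

(Lemma 3.7 shows that this is possible.) Each $v\in T$ *nominates* a facility $r(v)$ that minimizes $p^o_v$ over $o\notin S$. Put $q_v=p_v^{r(v)}+\eta$.

*R2.* Form the problem $\mathrm{TP}'$ from $\mathrm{TP}(S)$ by changing the load costs. A facility outside $T$ keeps its capacity and has load cost zero. A facility $v\in T$ has no capacity bound, and pays $q_v$ per unit of its *excess* $(L_v-k_v)^+$. Compute an optimal assignment $z'$.

*R3.* For each $o\notin S$ and each $j$ with $z'_{oj}>0$, route this flow along $j\to v\to o$, where $v$ is a hub attaining $H_{oj}$. (Lemma 3.8 shows that a hub exists.) We say that $v$ *relays* the flow to $o$. Relayed flow counts toward the load of $o$ only.

*R4.* At any time, let $A$ be the set of $v\in T$ with positive excess, and let $R=\{r(v):v\in A\}$. Call $o\notin S\cup R$ *partial* if $0<L_o<k_o$. Apply the following moves for as long as possible.

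- (a) Suppose a hub $v$ relays to two partial facilities $o,o'$, where $c_{vo}+a_o\le c_{vo'}+a_{o'}$. Shift this flow from $o'$ to $o$ until $v$ relays nothing to $o'$ or $L_o=k_o$.
- (b) Suppose a hub $v\in A$ relays to a partial facility $o$. Relay to $o$ flow that now ends at $v$, until the excess of $v$ vanishes or $L_o=k_o$.

Open the facilities in $R$, and all facilities that receive relayed flow.

**4. Assigning clients.** Find a cheapest integral assignment to the open facilities under the original capacities $u_i$.

### 3.3 Analysis

The analysis has two parts. The first bounds the expected value of the plan. Lemma 3.2 shows that Step 1 preserves the assignment in expectation, which accounts for $2F^*+C^*$. Lemma 3.3 divides the rest of $\Psi$ into a charge for each facility, and Lemmas 3.4–3.6 show that the expected charge of a facility is essentially at most its share of $C^*$.

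The second part concerns a fixed plan. Lemmas 3.7 and 3.8 show that after Step 2, all flow to facilities outside $S$ has paid for a detour through a hub. Lemma 3.9 shows that the nominees can absorb the excess. Lemma 3.10 concludes that the solution costs at most $\Psi$, and Theorem 3.11 combines the two parts.

**Lemma 3.2.** *Step 1 runs in expected polynomial time and returns a plan. Every hub $i$ has $L_i\ge(1-\delta)k_i$, and each $z_{ij}$ is a martingale over the rounds.*

*Proof.* All operations preserve $\sum_iz_{ij}=1$, and the choice of $\lambda_i$ keeps $L_i\le k_i$. A facility is promoted only if $L_i+(\lambda_i+\delta)G_i>k_i$ at the start of the round. Its load at promotion therefore exceeds $k_i-\delta G_i\ge(1-\delta)k_i$, and never changes again.

For $i\notin B$, the expected change of $z_{ij}$ in a random round, multiplied by $\Lambda$, is

$$
y_is_{ij}b_j(X_j-x_{ij})-\sum_{i'\notin B,\ i'\ne i}y_{i'}s_{i'j}\,b_jx_{ij}=0 .
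$$

For the running time, consider $2^{-|B|}\sum_jb_j$. This quantity never increases, and a promotion at least halves it. In a random round with $\Lambda>2m$, a promotion occurs with probability at least $\frac12$, since the facilities with $\lambda_i=1$ contribute at most $m$ to $\Lambda$. If $\Lambda\le2m$, then for each active $j$ the expected decrease of $b_j$ is at least $b_jX_j/\Lambda\ge b_j/(8m)$. So every round shrinks the quantity, in expectation, to at most $1-1/(8m)$ times its value. By Markov's inequality, there are more than $\ell$ rounds with probability at most $2^mn\theta^{-1}e^{-\ell/(8m)}$.

Since each $\lambda_i$ is a multiple of $\delta$, the numbers after $\ell$ rounds have length polynomial in $\ell$, $\log(1/\delta)$ and the input size. □

When a facility becomes a hub, it takes its share of each client out of the process, and later draws become smaller. We make the hubs pay compensation for this. Let

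$$
\Gamma_j=\sum_{v\in B}c_{vj}x_{vj},\qquad \chi_j=\frac{\Gamma_j}{2X_j}\quad(\text{when }X_j>0).
$$

Whenever a draw or a retirement settles demand of $j$ at a facility, that facility earns a *rebate* of the current $\chi_j$ per unit. At the end of Step 1, define the *charge* of $i$ by

$$
N_i=\begin{cases}\frac12y_ik_id_i,& i\in B,\\[2pt] \min\big\{(f-2a_iL_i)^+,\ \sum_jh_{ij}z_{ij}\big\}-(\text{rebates earned by }i),& i\notin B.\end{cases}
$$

**Lemma 3.3.** $\ \Psi\le\sum_{i,j}(c_{ij}+2a_i)z_{ij}+2\delta f|B|+\sum_iN_i$.

*Proof.* A draw or retirement that lowers $b_j$ by $\beta$ settles $\beta X_j$ units of $j$, and so generates rebates of at most $\beta\Gamma_j/2$. The number $b_j$ falls by 1 in all, and $\Gamma_j$ only grows. Hence the rebates total at most the final value of $\frac12\sum_j\Gamma_j$, which is $\sum_{i\in B}N_i$. Also, $2f\le2a_iL_i+2\delta f$ for each hub, by Lemma 3.2. Substituting in (2) gives the claim. □

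We now fix a facility $i$ and bound $\mathbb E[N_i]$. If $d_i=0$, then $N_i\le0$. Otherwise, scale all costs by a common factor so that $d_i=1$; this does not affect Step 1. Write $y=y_i$, $k=k_i$ and $\rho=a_i$, so that $f=\rho k$. Define

$$
\gamma=\frac{2+\rho}4,\qquad\sigma=\frac{(2-3\rho)^+}4,\qquad K=\frac{4(1+\rho)(1-\sigma)}{1+2\rho},\qquad\Delta=\frac K{2(1+\rho)},\qquad Z_0=1-\frac\Delta2 .
$$

**Lemma 3.4.** *These constants have the following properties.*

*(i) $K\ge2$, $\ \sigma+K/2=Z_0+\Delta$, and $Z_0\ge\frac12+2\theta$.*

*(ii) For $X\in(0,1]$, the quantity $2-\gamma(1-X)/X$ is at most $\sigma+KX$. If $X\le\frac14$, it is at most $\sigma$.*

*(iii) For $w\in[0,1]$, $\ wy^2/2+2\rho\min\{\frac14,y\}\ge(w+\rho)(y-2\sigma)/K$.*

*Proof.* (i) The identity follows from $K/2-\Delta/2=(1+2\rho)\Delta/2=1-\sigma$. If $\rho\le\frac23$, then

$$
K=\frac{(1+\rho)(2+3\rho)}{1+2\rho}\ge2+\rho,\qquad Z_0=\frac12+\frac\rho{4+8\rho}\ge\frac12+\frac\rho{14}.
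$$

If $\rho\ge\frac23$, then $K=2+\frac2{1+2\rho}$ and $Z_0=1-\frac1{1+2\rho}\ge\frac12+\frac1{14}$. Finally, $2\theta\le\min\{1,\rho\}/14$.

(ii) For $X\le\frac14$ the quantity is at most $2-3\gamma\le\sigma$. For the general bound, first suppose $\rho\ge6$. Then $\gamma\ge2$, so the quantity is at most $4-2/X\le2X$.

Otherwise we must show $KX+\gamma/X\ge2+\gamma-\sigma$. By the AM–GM inequality it suffices that $4K\gamma\ge(2+\gamma-\sigma)^2$. For $\rho\le\frac23$ this reads $K(2+\rho)\ge(2+\rho)^2$, which we have shown. For $\frac23\le\rho\le6$ it is equivalent to $(6-\rho)^2(1+2\rho)\le32(2+\rho)$. The left side is at most $(13/3)^3<82$ by AM–GM, and the right side exceeds 85.

(iii) The inequality is linear in $w$. For $w=0$ it follows from $2\min\{\frac14,y\}\ge y/2$ and $K\ge2$. For $w=1$, the right side is at most $My$, where

$$
M=\frac{(1+2\rho)(1-2\sigma)}{4(1-\sigma)}\le\frac{1+2\rho}4 .
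$$

Moreover $M\le\rho$. For $\rho\ge\frac23$ this follows from the bound just given, and for $\rho\le\frac23$ we have $M=\rho(3+6\rho)/(4+6\rho)$. If $y\le\frac12$, then $My\le\rho y\le2\rho\min\{\frac14,y\}$. If $y\ge\frac12$, then $My\le y/4+\rho/2\le y^2/2+\rho/2$. □

Only clients with $x_{ij}>0$ are ever assigned to $i$, and we ignore the others in the next two lemmas. As long as $i\notin B$, define for each active client

$$
\zeta_j=\max\{h_{ij}-\chi_j,\ y/2\},
$$

where $h_{ij}$ refers to the current set $B$. A retired client keeps the value of $\zeta_j$ that it had at the moment of retirement. As $B$ grows, $h_{ij}$ falls and $\chi_j$ rises, so $\zeta_j$ never increases. The first term bounds the net surcharge on a unit of $j$. The second is a reserve for the event that $i$ becomes a hub.

Call $i$ *fresh* if it has neither drawn nor been promoted. While $i$ is fresh, let

$$
\omega_j=\frac{z_{ij}}{yk},\qquad Z=\sum_j\omega_j\zeta_j .
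$$

Then $\omega_j=s_{ij}b_j/k$ for active $j$. Also $\sum_j\omega_j\le1$, because $z_{ij}\le x_{ij}$. For an active client put $\alpha_j=X_j$ and $\nu_j=X_j-x_{ij}+y$. For a retired client put $\alpha_j=\nu_j=y$. In both cases $\nu_j\ge\max\{\alpha_j,y\}$ and $\alpha_j\ge\min\{\frac14,y\}$. Let

$$
\Theta=\sum_j\omega_j\alpha_j,\qquad Q=\sum_{j\text{ active}}\omega_jX_j\chi_j .
$$

If $i$ now makes a draw of strength 1, its settled load becomes $k\Theta$, and the draw earns it rebates of $kQ$.

Our potential uses the function

$$
V(Z)=\begin{cases}Z,&Z\le Z_0,\\ Z-(Z-Z_0)^2/(2\Delta),&Z_0\le Z\le Z_0+\Delta,\\ 1,&Z\ge Z_0+\Delta.\end{cases}
$$

It is nondecreasing, concave and differentiable, with $V(0)=0$.

**Lemma 3.5.** *Suppose that at the start of a round $i$ is fresh and $Z>Z_0$. Let $w=V'(Z)$. Then*

$$
\rho(1-2\Theta)-Q\le w\sum_j\omega_j\nu_j\zeta_j .
$$

*Proof.* We first show that whenever $i\notin B$,

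$$
h_{ij}-\chi_j\le\frac{h_{ij}}2\Big(2-\gamma\,\frac{1-X_j}{X_j}\Big). \tag{4}
$$

This is clear if $h_{ij}=0$. Otherwise every hub $v$ has $c_{vj}\ge(h_{ij}+\rho)/2\ge\gamma h_{ij}$, where we used $h_{ij}\le2$. So $\Gamma_j\ge\gamma h_{ij}(1-X_j)$, which gives (4).

Next we claim that for every client,

$$
w\nu_j\zeta_j+\mathbf 1[j\text{ active}]\,X_j\chi_j+2\rho\alpha_j\ \ge\ \frac{2(w+\rho)}K(\zeta_j-\sigma). \tag{5}
$$

There are three cases.

- If $\zeta_j=y/2$, then (5) follows from Lemma 3.4(iii).
- If $\zeta_j>y/2$ and $j$ is retired, then $X_j\le\frac14$ held when it retired. By (4) and Lemma 3.4(ii), $\zeta_j\le\sigma$, so the right side is not positive.
- If $\zeta_j>y/2$ and $j$ is active, then $\zeta_j+\chi_j=h_{ij}$. The left side is at least $wX_jh_{ij}+2\rho X_j\ge(w+\rho)X_jh_{ij}$. By (4) and Lemma 3.4(ii), $\zeta_j-\sigma\le KX_jh_{ij}/2$, and (5) follows.

Multiplying (5) by $\omega_j$ and summing gives

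$$
w\sum_j\omega_j\nu_j\zeta_j+Q+2\rho\Theta\ge\frac{2(w+\rho)}K(Z-\sigma).
$$

The definition of $V$ gives $Z\ge Z_0+(1-w)\Delta$. By Lemma 3.4(i), this means $Z-\sigma\ge\frac K2\big(1-\frac w{1+\rho}\big)$. The right side above is therefore at least

$$
\frac{(w+\rho)(1+\rho-w)}{1+\rho}=\rho+\frac{w(1-w)}{1+\rho}\ge\rho .\qquad\square
$$

**Lemma 3.6.** *For every facility $i$, $\ \mathbb E[N_i]\le(1+\delta/2)\,y_ik_id_i$.*

*Proof.* We may assume $d_i=1$, and keep the notation above. Observe the process at its start and after each round. Let $\tau$ be the first such time at which $i$ is not fresh or $Z\le Z_0$.

This time comes no later than the end of the last round. Indeed, suppose that $i$ is still fresh then. The retired clients have $\zeta_j\le\max\{\sigma,y/2\}\le\frac12$, by (4) and Lemma 3.4(ii). The active clients have $\zeta_j\le2$, and their weights $\omega_j$ total at most $\theta$. So $Z\le\frac12+2\theta\le Z_0$.

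Up to and including time $\tau$, define

$$
\Phi=\begin{cases}yk\,V(Z),& i\text{ is fresh},\\ yk/2,& i\text{ is a hub},\\ k\max\{y/2,\ \rho(1-2\Theta)-Q\},& i\text{ has just made a draw of strength }1.\end{cases}
$$

In the last case $\Theta$ and $Q$ are evaluated just before the draw. Initially $\Phi\le yk$.

*The potential does not increase in expectation.* Consider a round that starts before $\tau$, and let $w=V'(Z)$. Since $V(Z)\ge Z_0\ge\frac12$, a change of $\Phi$ to $yk/2$ is not an increase. Promoting another facility does not increase $Z$. This settles the deterministic rounds.

In a random round, a draw by $i'\ne i$ lowers $Z$ by at least $\lambda_{i'}\sum_{j\text{ active}}s_{i'j}\omega_j\zeta_j$. Measure the expected change of $\Phi$ in units of $yk/\Lambda$. By the concavity of $V$, these draws together contribute at most

$$
-w\sum_{j\text{ active}}(X_j-x_{ij})\,\omega_j\zeta_j\le0 .
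$$

If a draw by $i$ would change $\Phi$ to $yk/2$, we are done. Otherwise $\lambda_i=1$, and this draw contributes $\rho(1-2\Theta)-Q-yV(Z)$. Concavity gives $V(Z)\ge wZ$. So the total is at most $\rho(1-2\Theta)-Q-w\sum_j\omega_j\nu_j\zeta_j$, which is not positive by Lemma 3.5.

Since $\Phi$ is bounded and $\tau$ is almost surely finite, we conclude that $\mathbb E[\Phi(\tau)]\le yk$.

*The potential pays the charge.* We show that, conditioned on the history up to $\tau$, the expectation of $N_i$ is at most $\Phi(\tau)+\delta yk/2$. This will complete the proof.

If $i$ is a hub at time $\tau$, then $N_i=\Phi(\tau)$.

Suppose $i$ has just made a draw of strength 1. If it later becomes a hub, then $N_i=yk/2$. If not, its final load is at least $k\Theta$, and so $N_i\le k\rho(1-2\Theta)^+-kQ$. Either way $N_i\le\Phi(\tau)$.

Finally, suppose $i$ is fresh and $Z\le Z_0$. Then $\Phi(\tau)=\sum_j\zeta_j(\tau)z_{ij}(\tau)$. We claim that the final assignment $z$ satisfies

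$$
N_i\le\sum_j\zeta_j(\tau)\,z_{ij}+\delta yk/2 .
$$

If $i$ becomes a hub, this holds because $\zeta_j(\tau)\ge y/2$ and $L_i\ge(1-\delta)k$. If not, consider a unit of $j$ settled at $i$. Its final surcharge minus its rebate is at most the value of $\zeta_j$ when it was settled. It was settled either after $\tau$, or by a retirement that fixed $\zeta_j$. In both cases that value is at most $\zeta_j(\tau)$, and the claim follows. Taking conditional expectations, and using that the $z_{ij}$ are bounded martingales, gives the required bound. □

We turn to the second phase, and fix the plan. The triangle inequality gives $H_{ij}\le c_{ij}+2\min_{v\in B}c_{vj}$, and hence

$$
c_{ij}+2a_i\le t_{ij}\le c_{ij}+2a_i+h_{ij}. \tag{6}
$$

Every facility outside the initial set $S$ has $L_i<k_i/2$ in the plan. So $z$ is feasible for the initial problem $\mathrm{TP}(S)$, and by (6) it costs at most $\Psi$. Step 2 never increases $\mathrm{val}(S)$. From now on $S$ is the final set, and $\mathrm{val}(S)\le\Psi$.

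In the next three lemmas we assume that Step 3 is executed. The symbol $\pi_j$ always refers to the costs $e_{ij}$ of $\mathrm{TP}(S)$, which $\mathrm{TP}_o$ and $\mathrm{TP}'$ share.

**Lemma 3.7.** *Let $p^\circ$ be an optimal price vector for $\mathrm{TP}(S)$. Then:*

*(i) $p^\circ_o=0$ for $o\notin S$, and $p^\circ_i\le2a_i$ for $i\in S\setminus T$;*

*(ii) $\sum_js_{oj}(\pi_j(p^o)-c_{oj})^+<2f$ for every $o\notin S$;*

*(iii) the optimal value of $\mathrm{TP}'$ is at most $\Psi-f|S|-f|T|$.*

*Proof.* (i) Suppose some $o\notin S$ had load $k_o/2$ in $z^\circ$. Adding $o$ to $S$ would add a load cost of $f$, and by (6) would save at least $2a_o\cdot k_o/2=f$ in assignment cost. Then Step 2 would not have stopped. So every facility outside $T$ is strictly below its capacity in $z^\circ$, and (i) follows from complementary slackness.

(ii) Let $W$ be the optimal value of $\mathrm{TP}_o$. Take an optimal solution, and let $L\le k_o/2$ be its load at $o$. Add $o$ to $S$, and send to $o$ all demand that used the outside options. This is at most $k_o/2$ units, and its assignment cost is unchanged. The load cost of $o$ becomes at most $f+2a_oL$, while by (6) the original $L$ units save at least $2a_oL$. Hence

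$$
\mathrm{val}(S)<\mathrm{val}(S\cup\{o\})\le W+f .
$$

In $\mathrm{TP}_o$ we have $\phi_j(\xi)=\xi-\frac12s_{oj}(\xi-c_{oj})^+$. Evaluating the dual of $\mathrm{TP}(S)$ at $p^o$ therefore gives

$$
\mathrm{val}(S)\ge W+\tfrac12\sum_js_{oj}\big(\pi_j(p^o)-c_{oj}\big)^+ .
$$

The two bounds give (ii).

(iii) The assignment $z^\circ$ is feasible for $\mathrm{TP}'$, and has no load cost there. In $\mathrm{TP}(S)$ its load cost is at least $f|S|+f|T|$. □

**Lemma 3.8.** *The problem $\mathrm{TP}'$ has an optimal price vector $p$ with $p_o=0$ for all $o\notin S$. Furthermore, if $o\notin S$ and $z'_{oj}>0$, then $B\neq\emptyset$, and the hub $v$ chosen in R3 satisfies*

$$
c_{vj}+c_{vo}+a_o\le t_{oj}\qquad\text{and}\qquad c_{vo}+a_o\le q_v .
$$

*Proof.* Let $\kappa_i=k_i$ for $i\in S$, and $\kappa_i=k_i/2$ otherwise. The dual of $\mathrm{TP}'$ maximizes $\sum_j\pi_j(p)-\sum_i\kappa_ip_i$ over $p\ge0$ with $p_v\le q_v$ for $v\in T$. Let $p$ be optimal.

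In $\mathrm{TP}(S)$ the slope of $\psi_i$ is at most $\kappa_i$. So Lemma 3.1, applied to $\mathrm{TP}(S)$, gives

$$
\sum_j\big(\pi_j(p)-\pi_j(p^\circ)\big)^+\le\sum_i\kappa_i(p_i-p_i^\circ)^+ .
$$

These are the loss and the saving in $\mathrm{TP}'$ when $p$ is replaced by $p\wedge p^\circ$. We may thus assume $p\le p^\circ$. By Lemma 3.7(i), $p$ vanishes outside $S$, and $p_i\le2a_i$ on $S\setminus T$.

Now fix $o\notin S$, and apply Lemma 3.1 to $\mathrm{TP}_o$ and the vector $p-\eta\mathbf 1$. The slopes of the functions $\phi_j$ in $\mathrm{TP}_o$ are at least $\frac12$. Facilities outside $S$ contribute nothing to the right side. Nor do the facilities $v\in T$, since $p_v-\eta\le q_v-\eta\le p^o_v$. For $i\in S\setminus T$, the function $\psi_i$ has slope $k_i/2$ on $[0,p_i]$. Hence

$$
\frac12\sum_j\big(\pi_j(p)-\eta-\pi_j(p^o)\big)^+\le\sum_{i\in S\setminus T}\frac{k_i}2\,(p_i-\eta-p_i^o)^+ .
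$$

After doubling, this shows that $p\wedge(p^o+\eta\mathbf 1)$ is also optimal for $\mathrm{TP}'$. Making this replacement for each $o$ in turn, we obtain an optimal $p$ with $\pi_j(p)\le\pi_j(p^o)+\eta$ for all $j$ and all $o\notin S$. By (3),

$$
\sum_ls_{ol}\,\pi_l(p)<2f+k_od_o\qquad\text{for all }o\notin S .
$$

Each cost $e_{ij}$ is 1-Lipschitz as a function of the client $j$, since it is built from such functions by taking minima and maxima. So $\pi_j(p)\le\pi_l(p)+c_{ol}+c_{oj}$ for all clients $j$ and $l$. Averaging over $l$ with weights $s_{ol}/k_o$ gives

$$
\pi_j(p)<c_{oj}+2a_o+2d_o .
$$

If $z'_{oj}>0$, then $t_{oj}=\pi_j(p)$ by complementary slackness. So the first term in the definition of $t_{oj}$ does not attain the minimum, and $t_{oj}\ge H_{oj}+a_o$. This proves that $B\ne\emptyset$, and gives the first inequality. The second follows from it, since $t_{oj}=\pi_j(p)\le c_{vj}+p_v\le c_{vj}+q_v$. □

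From now on, $A$ and $R$ are the sets at the end of R4. Let $\hat z_{ij}\le z'_{ij}$ be the flow of client $j$ that then ends at $i\in S$. Let $\hat L_i$ be its loads, and put $\mu_j=\sum_{i\in S}\hat z_{ij}$.

**Lemma 3.9.** *The demands $\mu_j$ can be fractionally assigned to $S\cup R$, with load at most $k_i$ on each $i\in S$ and at most $k_r/2$ on each $r\in R$, at assignment cost at most*

$$
\sum_{i\in S}\sum_jc_{ij}\hat z_{ij}+\sum_{v\in A}q_v(\hat L_v-k_v). \tag{7}
$$

*Proof.* Let $\mathrm{TP}''$ be the problem with facility set $S$, demands $\mu_j$ and unit costs $c_{ij}$, whose load costs are as follows. A facility $i\notin A$ has capacity $k_i$ and no load cost, and a facility $v\in A$ pays $q_v$ per unit of excess.

Let $p$ be the vector of Lemma 3.8. We obtained $\hat z$ from the restriction of $z'$ to $S$ by removing only excess flow. So $\hat z$ and the restriction of $p$ to $S$ satisfy complementary slackness for $\mathrm{TP}''$. Both are therefore optimal, and the optimal value is (7).

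Form $\mathrm{TP}'''$ from $\mathrm{TP}''$ by giving each client $j$, for each $r\in R$, an outside option of amount $s_{rj}/2$ and unit cost $c_{rj}$. Its optimal value is at most (7). The options belonging to $r$ total $k_r/2$. It thus suffices to show that an optimal solution of $\mathrm{TP}'''$ has no excess.

Let $\tilde p$ be an optimal price vector for $\mathrm{TP}'''$. The two problems have the same functions $\psi_i$, which have slope $k_i$ on the feasible prices. The functions $\phi_j$ have slope $\mu_j$ in $\mathrm{TP}''$, and at most $\mu_j$ in $\mathrm{TP}'''$. So Lemma 3.1, applied to $\mathrm{TP}''$, shows that $\tilde p\wedge p$ is optimal for $\mathrm{TP}'''$. We may therefore assume $\tilde p\le p$ on $S$.

Extend $\tilde p$ by zeros outside $S$. If $\mu_j>0$, then $j$ sends flow to $S$ in $z'$, and so

$$
\min_{i\in S}(c_{ij}+\tilde p_i)\le\min_{i\in S}(c_{ij}+p_i)=\pi_j(p)\le\min_{o\notin S}t_{oj}.
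$$

Hence $\min_{i\in S}(c_{ij}+\tilde p_i)=\pi_j(\tilde p)$, and this remains true if $\tilde p$ is lowered further. Clients with $\mu_j=0$ contribute nothing to the dual. So we may use the functions $\pi_j$ in the dual of $\mathrm{TP}'''$.

Now fix $r\in R$. The slope of $\phi_j$ at $\xi$ in $\mathrm{TP}'''$ is at most $1-\frac12s_{rj}\mathbf 1[c_{rj}<\xi]$, which is its slope in $\mathrm{TP}_r$. By Lemma 3.1, applied to $\mathrm{TP}_r$, the loss from replacing $\tilde p$ by $\tilde p\wedge p^r$ is therefore at most $\sum_{i\in S}k_i(\tilde p_i-p_i^r)^+$. This equals the saving.

Making this replacement for every $r\in R$, we obtain an optimal price vector with $\tilde p_v\le p_v^{r(v)}<q_v$ for all $v\in A$. By complementary slackness, an optimal solution has no excess. □

**Lemma 3.10.** *Steps 2–4 run in polynomial time and return a feasible solution of cost at most $\Psi$.*

*Proof.* The capacities $u_i\ge k_i$ are integers, so Step 4 does at least as well as any fractional assignment to the open facilities with loads at most $k_i$. If Step 3 is skipped, the solution therefore costs at most $\mathrm{val}(S)\le\Psi$.

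Otherwise, consider R3 and R4. Price each unit of flow $j\to v\to o$ at $c_{vj}+c_{vo}+a_o$, and price the flow that ends in $S$ as in $\mathrm{TP}'$. By Lemma 3.8, R3 does not increase the total price. Move (a) does not increase it either. No move creates a new relay pair $(v,o)$, so by Lemma 3.8 all such pairs have $c_{vo}+a_o\le q_v$. Hence move (b) does not increase it. By Lemma 3.7(iii), the final total price is at most $\Psi-f|S|-f|T|$.

Keep the relayed flow, sending it directly to its destination, and serve the remaining demand by Lemma 3.9. The set $R$ only shrinks during R4, so a facility $r$ in the final $R$ was never partial. Its relayed load is thus still at most $k_r/2$, and its total load is at most $k_r$. All other loads are also within capacity. By the triangle inequality, the assignment cost is at most

$$
\Psi-f|S|-f|T|-\sum_{o\notin S}a_o\cdot(\text{relayed load of }o).
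$$

The three subtracted terms pay for the open facilities. The first pays for $S$. The last pays $f$ for each facility whose relayed load is $k_o$. Every other open facility is in $R$ or is partial. When no move applies, a facility in $A$ relays to no partial facility, and a facility in $T\setminus A$ relays to at most one. Since $|R|\le|A|$, there are at most $|T|$ of these remaining facilities. The second term pays for them, because all opening costs are equal.

Each move in R4 removes a relay pair, fills a facility, or removes a facility from $A$. None of these changes is ever undone, so there are $O(m^2)$ moves. The rest of the work is to solve $O(m^2)$ linear programs of polynomial size. For $\eta$ we may take half the supremum of the values satisfying (3). □

The two parts together give our main result.

**Theorem 3.11.** *Consider metric facility location with unit demands, arbitrary hard capacities and equal opening costs. For every $\varepsilon\in(0,1]$, the algorithm returns a feasible solution of expected cost at most $(2+\varepsilon)\cdot OPT$, where $OPT$ is the optimal value of (P). Its expected running time is polynomial in the input size and $\log(1/\varepsilon)$. Consequently, the integrality gap of (P) on these instances is exactly 2.*

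*Proof.* Feasibility and the running time follow from Lemmas 3.2 and 3.10. By Lemma 3.2, the plan satisfies $\mathbb E[z_{ij}]=x_{ij}$. Since $\delta\le\frac12$, the same lemma gives $f|B|\le2\sum_ia_iL_i$, and so $\mathbb E[f|B|]\le2F^*$. By Lemmas 3.10, 3.3 and 3.6,

$$
\mathbb E[\text{cost}]\le\mathbb E[\Psi]\le(C^*+2F^*)+4\delta F^*+\Big(1+\frac\delta2\Big)C^*\le(2+\varepsilon)\cdot OPT .
$$

Thus the integer optimum is at most $(2+\varepsilon)\cdot OPT$ for every $\varepsilon>0$, and hence at most $2\cdot OPT$. The example in Section 2 gives the matching lower bound. □
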